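# OPTIMAL REFERENCE SIZE FOR RANGE-CALIBRATED GFLOWNETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Range-Calibrated GFlowNets weight each of $N$ objects exponentially in its rank, which is estimated from $m$ frozen reference draws. For arbitrary reference measures and tied scores, the existing guarantee requires $m$ to be quadratic in the concentration parameter $\lambda$. We show that total variation error $\varepsilon$ at confidence $1-\delta$ needs a reference size of exact order $\lambda\min\{\lambda,\log N\}\,\varepsilon^{-2}\log(1/\delta)$. The upper bound holds for the unmodified target, in both KL directions, and for all $\lambda$ at once. The lower bound holds for every estimator. We also identify the leading constant. The frozen target is asymptotically minimax in symmetrized KL divergence, with risk $\lambda^2[1-(1-\log N/\lambda)_+^3]/(12m)$ up to a factor that tends to one as $N\to\infty$, uniformly in $\lambda$. Under a uniform reference measure, we prove a bound free of $N$ that gives the cost of ties, and we show that this cost is necessary.

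## 1 INTRODUCTION

Generative Flow Networks (GFlowNets) are trained to sample objects with probability proportional to a reward (Bengio et al., 2021). Range-Calibrated GFlowNets (RC-GFN; Anonymous, 2027) take this reward to be exponential in an empirical rank. The ranks come from a finite reference sample, so the resulting target $\widehat p_\lambda$ differs from the intended population target $p^*_\lambda$. Every reference draw costs an oracle call, which makes the required number of draws a basic quantity for the method.

The main theorem of Anonymous (2027, Theorem A.3) states that, with probability at least $1-\delta$,

$$\mathrm{TV}(\widehat p_\lambda,p^*_\lambda)\le\tanh\left(\lambda\sqrt{\frac{\log(2/\delta)}{8m}}\right)\qquad\text{for all }\lambda\ge0. \tag{1}$$

It also bounds both KL divergences by a multiple of $\lambda^2\log(2/\delta)/m$. Two issues remain.

**Issue 1. The general guarantee is quadratic in $\lambda$.** The downstream RC-GFN experiments use $m=30\lambda$, and with this choice (1) tends to one as $\lambda$ grows. Proposition A.6 of that paper gives a linear reference size, but only for a uniform reference measure without ties. It also requires a fixed $\lambda$ and pays a factor $1/\delta$ for confidence. All four downstream tasks have ties.

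**Issue 2. There is no lower bound.** The analysis leaves open whether the quadratic rate comes from the proof, from the use of empirical ranks, or from the estimation problem itself.

We resolve both issues, with the following contributions.

- We replace $\lambda^2$ by $\lambda\min\{\lambda,\log N\}$ in the TV and KL guarantees of Theorem A.3. We add no assumption, and the bound remains simultaneous in $\lambda$ (Theorem 1).
- Under a uniform reference measure, we extend the linear guarantee to tied scores and reduce its confidence factor from $1/\delta$ to $\log(1/\delta)$ (Corollary 2).
- For a prescribed $\lambda$, we give bounds with small explicit constants, and we determine the asymptotic minimax constant (Theorems 3 and 4).
- We prove matching lower bounds. In particular, no guarantee free of $N$ can improve the order $\lambda^2$ for arbitrary ties, even under a uniform reference measure (Theorem 5).

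## 2 RELATED WORK

### 2.1 RANK-BASED TARGETS

The closest work is Anonymous (2027), whose setting we use unchanged. It derives (1) from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990) and a worst-case perturbation bound. We borrow two devices from the proof of its Proposition A.6. One is to measure ranks from the best object, and the other is the Jensen argument behind (5) below.

Quantile rewards estimated from reference samples also appear in language model alignment (Sessa et al., 2024; Balashankar et al., 2025; Matrenok et al., 2025). Those methods tilt the reference policy, whereas RC-GFN tilts the counting measure. We know of no earlier minimax result for the RC-GFN target.

### 2.2 EMPIRICAL PROCESSES AND GIBBS DISTRIBUTIONS

Localized and variance-dependent DKW inequalities are given by Blanchard & Voráček (2024) and Bartl & Mendelson (2023). Our Lemma A.2 is an elementary estimate of this known type. Bartl & Mendelson show that variance-dependent control at all quantiles must pay a $\log\log m$ term. Theorem 1 avoids such a term by integrating over $\lambda$. This relies on the classical integral formula for the log partition function, which Maurer et al. (2025) apply to generalization of the Gibbs algorithm.

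Replace-one arguments for Gibbs distributions, and their connection with symmetrized KL divergence, appear in Kuzborskij et al. (2019) and Aminian et al. (2022). We use such an argument to reduce the risk to a deterministic energy problem. The kernel of that problem is, up to an affine change, the one underlying the statistic of Watson (1961).

## 3 OPTIMAL FINITE-REFERENCE ACCURACY

### 3.1 PRELIMINARIES

Let $\mathcal X$ have $N\ge2$ elements and put $L=\log N$. Fix a score $R:\mathcal X\to\mathbb R$ and a probability measure $\mu$ on $\mathcal X$, and draw $Y_1,\dots,Y_m$ iid from $\mu$. With $b_y(x)=\mathbb 1\{R(y)<R(x)\}$, define

$$\Phi(x)=\sum_y\mu(y)b_y(x),\qquad \widehat\Phi(x)=\frac1m\sum_{j=1}^m b_{Y_j}(x),\qquad p^*_\lambda\propto e^{\lambda\Phi},\qquad \widehat p_\lambda\propto e^{\lambda\widehat\Phi}.$$

We measure error by $J(p,q)=D_{\rm KL}(p\|q)+D_{\rm KL}(q\|p)$. Pinsker's inequality gives $\mathrm{TV}\le\frac12\sqrt J$.

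The *depth* of $x$ is $u(x)=\max\Phi-\Phi(x)$. Let $Z(t)=\sum_xe^{-tu(x)}$, so that $p^*_t=e^{-tu}/Z(t)$. The function $Z$ is nonincreasing, with $Z(0)=N$ and $Z(\infty)\ge1$. All proofs are in Appendix A.

### 3.2 A BOUND FOR ALL λ

**Theorem 1 (Simultaneous approximation).** Let $R$ and $\mu$ be arbitrary, $\delta\in(0,1)$, and $C_0=7400$. Fix a finite $\lambda_0\ge0$ and $\lambda_1\in[\lambda_0,\infty]$, and put

$$H=\log Z(\lambda_0/8)-\log Z(\lambda_1/4)\le\log N.$$

With probability at least $1-\delta$, every finite $\lambda\in[\lambda_0,\lambda_1]$ satisfies

$$J(\widehat p_\lambda,p^*_\lambda)\le C_0\,\frac{\lambda(1+H)\log(5/\delta)}{m}. \tag{2}$$

Moreover, with probability at least $1-\delta$, every finite $\lambda\ge0$ satisfies

$$4\,\mathrm{TV}(\widehat p_\lambda,p^*_\lambda)^2\le J(\widehat p_\lambda,p^*_\lambda)\le\frac{\lambda\log(10/\delta)}{m}\min\left\{\frac\lambda2,\;C_0(1+\log N)\right\}. \tag{3}$$

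On any fixed terminal space, a reference size linear in $\lambda$ therefore suffices. As in (1), $\lambda$ may be chosen after the reference is drawn.

Under a uniform reference measure, $H$ is controlled by the size of the ties.

**Corollary 2 (Uniform reference with ties).** Let $\mu$ be uniform, suppose at most $k$ objects share any one score, and put $\tau=(k-1)/N$. For fixed $\lambda>0$, with probability at least $1-\delta$,

$$J(\widehat p_\lambda,p^*_\lambda)\le 2C_0\,\frac{\lambda(1+\lambda\tau)\log(5/\delta)}{m}. \tag{4}$$

In addition,

$$2\,\mathbb E\,\mathrm{TV}(\widehat p_\lambda,p^*_\lambda)^2\le\mathbb E D_{\rm KL}(p^*_\lambda\|\widehat p_\lambda)\le\frac{\lambda(1+\lambda\tau)}{2m}. \tag{5}$$

Proposition A.6 of Anonymous (2027) is the case $\tau=0$ of (5). The linear rate persists whenever each score group occupies a fraction $O(1/\lambda)$ of the space.

### 3.3 SHARP CONSTANTS

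For $\lambda>0$, define

$$\kappa(s)=\frac{1-(1-s)_+^3}{12},\qquad \Gamma(\lambda,N)=\lambda^2\kappa(L/\lambda).$$

The function $\kappa$ is nondecreasing and concave on $[0,\infty)$. We have $\Gamma=\lambda^2/12$ for $\lambda\le L$, and $\Gamma\sim\lambda L/4$ as $\lambda/L\to\infty$.

**Theorem 3 (Explicit bounds).** Fix $\lambda>0$ and put $\theta=\lambda/m$ and $A=(e^\theta-1)/\theta$. For arbitrary $R$ and $\mu$,

$$\mathbb EJ(\widehat p_\lambda,p^*_\lambda)\le B:=A\Big(1+\frac1m\Big)\Big(1+\frac3{2L}\Big)\frac{\Gamma(\lambda,N)}m. \tag{6}$$

With probability at least $1-\delta$,

$$\mathrm{TV}(\widehat p_\lambda,p^*_\lambda)\le\frac{\sqrt B}2+A\sqrt{\frac{\lambda\min\{\lambda/4,\;L+3/2\}\log(1/\delta)}{8m}}+\frac{A\lambda\log(1/\delta)}{12m}. \tag{7}$$

At $m=30\lambda$, we have $A<1.017$. The middle term of (7) replaces one factor $\lambda$ of the $\lambda^2$ in (1) by $\min\{\lambda/4,L+3/2\}$. As $\delta\to0$ with $\theta\to0$, this saves a factor of four in reference size even in the quadratic regime.

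The function $\Gamma$ cannot be improved by changing the estimator. Define

$$\mathcal M_m(\lambda,N)=\sup_R\ \inf_q\ \sup_\mu\ \mathbb EJ\big(q(Y_1,\dots,Y_m),p^*_\lambda\big),$$

where $q$ ranges over all distribution-valued estimators. The estimator may use $\lambda$ and the whole function $R$.

**Theorem 4 (Minimax constant).** For every $\lambda>0$ and $N\ge2$, the following limits exist and are equal:

$$\lim_{m\to\infty}m\,\mathcal M_m(\lambda,N)=\lim_{m\to\infty}m\sup_{R,\mu}\mathbb EJ(\widehat p_\lambda,p^*_\lambda).$$

As $N\to\infty$, their common value is

$$\Big(1+O\Big(\frac{\log\log N}{\log N}\Big)\Big)\,\frac{\lambda^2}{12}\left[1-\Big(1-\frac{\log N}{\lambda}\Big)_+^3\right],$$

uniformly in $\lambda>0$.

### 3.4 NECESSARY REFERENCE SIZE

Call an estimator *$(\varepsilon,\delta)$-accurate* on an instance if it is within TV distance $\varepsilon$ of $p^*_\lambda$ with probability at least $1-\delta$.

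When $\mu$ is known to be uniform, knowledge of $R$ determines the target. For that case we consider *reward rules*. A reward rule sees $\lambda$, $N$ and the scores $R(Y_1),\dots,R(Y_m)$. It returns a positive function $f$, which defines the target $q\propto f\circ R$. RC-GFN is one such rule.

**Theorem 5 (Lower bounds).** Let $\lambda>0$ and $0<\delta<1/4$.

(a) Put $h=\min\{\lambda,L\}$ and let $0<\varepsilon\le\min\{1,h\}/52$. There is a two-valued score $R$ such that any estimator that is $(\varepsilon,\delta)$-accurate for every $\mu$ needs

$$m\ge\frac{\lambda\min\{\lambda,\log N\}}{902\,\varepsilon^2}\log\frac1{4\delta}.$$

(b) Let $\mu$ be uniform. Let $k\le N/3$ be a positive integer such that $s=\lambda k/N$ lies in $[1,\log k]$, and let $\lambda/N\le\varepsilon\le1/132$. Any reward rule that is $(\varepsilon,\delta)$-accurate for all scores with groups of size at most $2k$ needs

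$$m\ge\frac{\lambda s}{8712\,\varepsilon^2}\log\frac1{4\delta}.$$

For $\delta\le1/8$ and $\varepsilon$ as in (a), Theorems 1 and 5 show that the optimal reference size is

$$m\asymp\frac{\lambda\min\{\lambda,\log N\}\log(1/\delta)}{\varepsilon^2},$$

with universal constants. Part (b) matches (4) in its stated range. Taking $k=N/3$ with $\lambda\ge3$ and $N$ large shows that order $\lambda^2$ can be necessary under a uniform reference measure.

## 4 NUMERICAL COMPARISON

Table 1 evaluates Theorem 3 at the operating points of Anonymous (2027, Table 4), where $m=30\lambda$ and $\delta=0.05$. We ran no new experiments. Our bounds hold for every score and reference measure, so they remain above the errors measured on these particular tasks.

Table 1: Bounds on the reference TV. Bound (1) and the measured means are quoted from Anonymous (2027). Bound (1) is simultaneous in $\lambda$, while (7) and the root-mean-square (RMS) bound $\sqrt B/2$ concern the listed $\lambda$.

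| Task | $N$ | $\lambda$ | Bound (1) | Bound (7) | RMS bound | Measured mean |
|---|---|---|---|---|---|---|
| QM9 | $11^5$ | 40 | 0.655 | 0.51 | 0.14 | 0.045 |
| sEH | $18^6$ | 150 | 0.908 | 0.69 | 0.19 | 0.037 |
| TFBind10 | $4^{10}$ | 25 | 0.551 | 0.43 | 0.13 | 0.036 |
| RNA | $4^{14}$ | 400 | 0.986 | 0.73 | 0.21 | 0.055 |

## 5 DISCUSSION

The transition at $\lambda=\log N$ has a simple cause. Objects at depth $u$ can compete with the best object only if there are about $e^{\lambda u}$ of them. Only depths up to about $\min\{1,L/\lambda\}$ therefore matter, and a log weight at depth $u$ has variance at most $\lambda^2u/m$.

For a trained policy with terminating distribution $P_F^\top$, the triangle inequality gives $\mathrm{TV}(P_F^\top,p^*_\lambda)\le\mathrm{TV}(P_F^\top,\widehat p_\lambda)+\mathrm{TV}(\widehat p_\lambda,p^*_\lambda)$. Our bounds can thus replace the reference term in Corollary A.9 of Anonymous (2027). They do not address the fitting term, which dominates in that paper's experiments.

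The constant $C_0$ is large and has not been optimized. Theorem 1 improves the rate, while the numerical gains in Table 1 require $\lambda$ to be fixed before the draw.

Theorem A.3 also bounds $\max_x|\log(\widehat p_\lambda(x)/p^*_\lambda(x))|$ at order $\lambda/\sqrt m$, and that order cannot be lowered. For two objects with distinct scores and uniform $\mu$, the error in log odds already has standard deviation $\lambda/(2\sqrt m)$.

## 6 CONCLUSION

The reference size needed by RC-GFN is quadratic in $\lambda$ up to $\lambda=\log N$ and linear beyond it. Empirical ranks attain this rate for all $\lambda$ at once, and they attain the asymptotic minimax constant. Under a uniform reference measure, a superlinear cost arises only from score groups that occupy more than order $1/\lambda$ of the space.

## A THEORY

### A.1 SETUP

Write $\widehat u=\max\widehat\Phi-\widehat\Phi$ and $\bar u(t)=\mathbb E_{p^*_t}u$. The depths $u(x)$ and $\widehat u(x)$ are the population and empirical masses of the set $\{y:R(x)\le R(y)<\max R\}$.

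List the objects of nonmaximal score from best to worst, followed by those of maximal score. Generate $Y_j$ by inverse transform in this order from iid uniform variables $U_j$ on $(0,1)$. If $F_m$ is the empirical distribution function of the $U_j$, then almost surely $\widehat u(x)=F_m(u(x))$ for all $x$.

For nondecreasing $f$, differentiation gives $\frac d{dt}\mathbb E_{p^*_t}f(u)=-\mathrm{Cov}_{p^*_t}(f(u),u)\le0$. Also $(\log Z)'=-\bar u$. Hence

$$t\mapsto\mathbb E_{p^*_t}f(u)\ \text{ is nonincreasing},\qquad\int_s^t\bar u=\log Z(s)-\log Z(t). \tag{8}$$

Since $Z\ge1$, every reference measure satisfies

$$\mathbb E_{p^*_\lambda}(u-L/\lambda)_+\le N\sup_{s\ge0}s\,e^{-\lambda s-L}=\frac1{e\lambda}. \tag{9}$$

We use the following standard results. Facts (F2)–(F4) are in Boucheron et al. (2013, Chapter 2 and Theorems 6.2 and 6.6).

**(F1) DKW inequality** (Massart, 1990). $\Pr\big(\sup_{0\le t\le1}|F_m(t)-t|>\sqrt{y/(2m)}\big)\le2e^{-y}$.

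**(F2) Bernstein bound.** Suppose $\log\mathbb Ee^{sX}\le vs^2/(2(1-cs))$ for $0<s<1/c$. Then the Chernoff bound at level $\sqrt{2vy}+cy$ is at most $e^{-y}$. The hypothesis holds with $c=1/3$ for a sum of independent centered variables bounded by one, with total variance at most $v$.

**(F3) Bounded differences.** If changing any one of $m$ independent variables changes $T$ by at most $c$, then $\Pr\big(T>\mathbb ET+c\sqrt{my/2}\big)\le e^{-y}$.

**(F4) Modified log-Sobolev inequality.** Let $T$ and $T_i$ be bounded functions of independent variables, where $T_i$ does not depend on the $i$-th variable. With $\phi(x)=e^x-x-1$,

$$s\,\mathbb E[Te^{sT}]-\mathbb Ee^{sT}\log\mathbb Ee^{sT}\le\sum_i\mathbb E\big[e^{sT}\phi(-s(T-T_i))\big].$$

**(F5) Two-point testing** (Tsybakov, 2009, Section 2.4). The two error probabilities of any test between $P$ and $Q$ sum to at least $\frac12e^{-D_{\rm KL}(P\|Q)}$. Moreover, $D_{\rm KL}\le\chi^2$.

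### A.2 SIMULTANEOUS APPROXIMATION

The first lemma replaces the largest perturbation of the log weights by its mean square under the two targets.

**Lemma A.1 (Localized perturbation).** If $p$ is a positive distribution and $q\propto pe^d$, then

$$J(p,q)=\mathbb E_qd-\mathbb E_pd\le\tfrac12\big(\mathbb E_pd^2+\mathbb E_qd^2\big).$$

*Proof.* The identity follows from $J=\sum(q-p)\log(q/p)$. The logarithmic mean is at most the arithmetic mean, so

$$(a-b)\log(a/b)\ge\frac{2(a-b)^2}{a+b}\qquad(a,b>0). \tag{10}$$

Thus $\sum(q-p)^2/(q+p)\le J/2$. Applying Cauchy–Schwarz to $J=\sum(q-p)d$ gives $J^2\le(J/2)\sum(p+q)d^2$. □

**Lemma A.2 (Local rank error).** Put $D(s)=\sup_{0\le t\le\min\{s,1\}}|F_m(t)-t|$. For $s\ge0$ and $r\ge1$, the $L^r$ norm of $D(s)^2$ satisfies

$$\|D(s)^2\|_r\le\frac{16sr}m+\frac{2r^2}{m^2}. \tag{11}$$

With probability at least $1-4e^{-r}$,

$$|F_m(t)-t|\le\frac t2+\frac{21r}m\qquad\text{for all }t\in[0,1]. \tag{12}$$

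*Proof.* We first show that, for $y>0$,

$$\Pr\Big(D(s)>2\sqrt{sy/m}+\frac y{3m}\Big)\le2e^{-y}. \tag{13}$$

For $s>1/2$ this follows from (F1). For $s\le1/2$, the process $M_t=m(F_m(t)-t)/(1-t)$ is a martingale on $[0,s]$. Its final value is a sum of $m$ independent centered variables bounded by one, with total variance $ms/(1-s)\le2ms$. Doob's inequality for the exponentials of $\pm M_t$, together with (F2), gives (13).

By (13), $D(s)^2$ is stochastically dominated by $8s\xi/m+2\xi^2/(9m^2)$, where $\xi-\log2$ is standard exponential. The bounds $\|\xi\|_r\le2r$ and $\|\xi\|_{2r}\le3r$ give (11).

For (12), apply (13) with $y_j=2^jr$ and $s_j=81y_j/m$ for $j\ge0$. Outside an event of probability at most $\sum_j2e^{-2^jr}\le4e^{-r}$, we have $D(s_j)\le s_j/4$ for every $j$. The error is then at most $21r/m$ on $[0,s_0]$, and at most $t/2$ for $t\in(s_{j-1},s_j]$. □

**Proof of Theorem 1.** Put $r=\log(5/\delta)$ and $a=21r/m$. The case $\lambda=0$ is trivial, so we consider $\lambda>0$.

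*Step 1: one random variable for all $\lambda$.* Define

$$g(t)=\mathbb E_{p^*_t}D(5u)^2,\qquad W=\int_Ig(t)\,dt,\qquad I=[\lambda_0/8,\lambda_1/4]\cap[0,1/(4a)].$$

By (8), $g$ is nonincreasing for every sample. The weights $p^*_t$ are deterministic, so Minkowski's inequality, (11) and (8) give

$$\|W\|_r\le\int_I\Big(\frac{80r\,\bar u(t)}m+\frac{2r^2}{m^2}\Big)dt\le\frac{80r(1+H)}m.$$

Apply Markov's inequality to $W^r$ and use (12). With probability at least $1-5e^{-r}=1-\delta$,

$$W\le\frac{80e\,r(1+H)}m\qquad\text{and}\qquad|\widehat u-u|\le\frac u2+a\ \text{ on }\mathcal X. \tag{14}$$

Fix a sample in this event and any $\lambda\in[\lambda_0,\lambda_1]$. We use Lemma A.1 with $d=\lambda(u-\widehat u)$.

*Step 2: the case $\lambda a\le1$.* We compare the tails of the random target with those of a population target. Put $t=\lambda/4$, fix $s\ge0$, and let $\pi=p^*_t(5u>s)$. By (14),

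$$u>s\ \Rightarrow\ \lambda\widehat u\ge2tu-1\ge tu+ts-1,\qquad 5u\le s\ \Rightarrow\ \lambda\widehat u\le6tu+1\le tu+ts+1.$$

The weights $e^{-\lambda\widehat u}$ therefore sum to at most $e^{1-ts}Z(t)\pi$ on $\{u>s\}$. They sum to at least $e^{-1-ts}Z(t)(1-\pi)$ on the disjoint set $\{5u\le s\}$. Hence

$$\widehat p_\lambda(u>s)\le\frac{e^2\pi}{e^2\pi+1-\pi}\le e^2\,p^*_t(5u>s).$$

Since $D^2$ is nonnegative and nondecreasing, integration over its level sets gives $\mathbb E_{\widehat p_\lambda}D(u)^2\le e^2g(\lambda/4)$. We also have $\mathbb E_{p^*_\lambda}D(u)^2\le g(\lambda)\le g(\lambda/4)$.

The interval $[\lambda/8,\lambda/4]$ lies in $I$, so $g(\lambda/4)\le8W/\lambda$. Using $|d|\le\lambda D(u)$, we obtain

$$J\le\frac{\lambda^2}2(1+e^2)\,g(\lambda/4)\le4(1+e^2)\lambda W\le\frac{7400\,\lambda r(1+H)}m.$$

*Step 3: the case $\lambda a>1$.* The identity in Lemma A.1 and (14) give

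$$J\le2\lambda a+\frac\lambda2\big(\bar u(\lambda)+\mathbb E_{\widehat p_\lambda}u\big).$$

By Jensen's inequality, (14) and (8),

$$\frac\lambda4\mathbb E_{\widehat p_\lambda}u\le\log\mathbb E_{\widehat p_\lambda}e^{\lambda u/4}\le2\lambda a+\log\frac{Z(\lambda/4)}{Z(3\lambda/2)}\le2\lambda a+\frac{5\lambda}4\bar u(\lambda/4).$$

Also $\lambda\bar u(\lambda/4)\le8\int_{\lambda/8}^{\lambda/4}\bar u\le8H$. Consequently

$$J\le6\lambda a+24H\le24\lambda a(1+H)=\frac{504\,\lambda r(1+H)}m.$$

This proves (2).

For (3), apply (2) with $\lambda_0=0$, $\lambda_1=\infty$ and failure probability $\delta/2$. By (F1) and Lemma A.1, outside a further event of probability $\delta/2$ we have $J\le\lambda^2\log(4/\delta)/(2m)$ for all $\lambda$. □

### A.3 UNIFORM REFERENCE MEASURE AND TIES

**Lemma A.3 (Mean depth).** Under the assumptions of Corollary 2, $\bar u(t)\le1/t+\tau$ for all $t>0$.

*Proof.* List the score groups from best to worst, with masses $\mu_0,\dots,\mu_n$. Their depths are $u_0=0$ and $u_i=u_{i-1}+\mu_i$. Put $G(s)=(s+1/N)e^{-ts}$. For $i\ge1$, the inequalities $e^{t\mu_i}\ge1+t\mu_i$ and $\mu_i\le\tau+1/N$ give

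$$G(u_{i-1})-G(u_i)\ge\mu_ie^{-tu_i}\big(t(u_{i-1}+1/N)-1\big)\ge\mu_ie^{-tu_i}\big(t(u_i-\tau)-1\big).$$

The left sides sum to at most $G(0)=1/N\le\mu_0$. At $i=0$, the rightmost expression is at most $-\mu_0$. Therefore

$$\sum_{i=0}^n\mu_ie^{-tu_i}\big(t(u_i-\tau)-1\big)\le0.$$

Since $\mu$ is uniform, $p^*_t$ gives group $i$ mass proportional to $\mu_ie^{-tu_i}$. The claim follows. □

**Proof of Corollary 2.** With $\lambda_0=\lambda_1=\lambda$, Lemma A.3 and (8) give $H\le\log2+\lambda\tau/8$. Thus (2) implies (4).

For (5), we follow the Jensen argument of Anonymous (2027). Put $\beta=m(1-e^{-\lambda/m})$. Since $m\widehat u(x)$ is binomial with mean $mu(x)$, we have $\mathbb Ee^{-\lambda\widehat u(x)}\le e^{-\beta u(x)}$. The term linear in $\widehat u-u$ in the KL divergence has mean zero, so

$$\mathbb ED_{\rm KL}(p^*_\lambda\|\widehat p_\lambda)=\mathbb E\log\frac{\sum_xe^{-\lambda\widehat u(x)}}{Z(\lambda)}\le\log\frac{Z(\beta)}{Z(\lambda)}\le\log\frac\lambda\beta+\tau(\lambda-\beta).$$

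Finally, $\log(\lambda/\beta)\le\lambda/(2m)$ and $\lambda-\beta\le\lambda^2/(2m)$. Pinsker's inequality gives the TV bound. □

### A.4 EXPLICIT BOUNDS

Let $X,X'\sim p^*_\lambda$ and $Y,Y'\sim\mu$ be independent, and define

$$V_\lambda(R,\mu)=\tfrac14\mathbb E\big(b_Y(X)-b_Y(X')-b_{Y'}(X)+b_{Y'}(X')\big)^2,\qquad V^*(\lambda)=\sup_{R,\mu}V_\lambda(R,\mu).$$

There are finitely many weak orders on $\mathcal X$ and the simplex is compact, so $V^*$ is continuous.

Put $K(s,t)=|s-t|(1-|s-t|)$. Then

$$V_\lambda=\tfrac12\mathbb E\,\mathrm{Var}_{p^*_\lambda}(b_Y-b_{Y'})=\tfrac12\mathbb EK(u(X),u(X'))=\sum_xp^*_\lambda(x)\,\mathrm{Var}_Y\big(b_Y(x)-\mathbb E_{p^*_\lambda}b_Y\big). \tag{15}$$

The first form follows by conditioning on $(Y,Y')$. The second follows by conditioning on $(X,X')$, since $b_Y(X)-b_Y(X')$ is then a Bernoulli variable with parameter $|u(X)-u(X')|$, up to sign. The third follows by centering $b_y(x)$ in both variables and expanding the square.

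**Lemma A.4 (Reduction to the energy).** With $\theta$ and $A$ as in Theorem 3,

$$\mathbb EJ(\widehat p_\lambda,p^*_\lambda)\le A\Big(1+\frac1m\Big)\frac{\lambda^2}m\,V^*(\lambda+\theta).$$

*Proof.* Add an independent draw $Y_0$ and write $b_i=b_{Y_i}$. Let $Q\propto\exp(\theta\sum_{i=0}^mb_i)$ and $P_i\propto Qe^{-\theta b_i}$, so that $P_0=\widehat p_\lambda$.

Use the identity in Lemma A.1 with $d=\lambda(\widehat\Phi-\Phi)$. The term under $p^*_\lambda$ has mean zero. Exchangeability then gives

$$\mathbb EJ=\lambda\,\mathbb E\big[\mathbb E_{P_0}(b_1-b_0)\big]=\frac\lambda2\,\mathbb E\big[(\mathbb E_{P_0}-\mathbb E_{P_1})(b_1-b_0)\big].$$

The last integrand is symmetric in the indices $0$ and $1$. The two indicators are nested, so we may assume $b_1\ge b_0$ when bounding it.

Let $\alpha,\beta,\eta$ be the $Q$-masses of the sets where $(b_0,b_1)$ equals $(0,0)$, $(0,1)$ and $(1,1)$. With $z=e^{-\theta}$, the integrand is

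$$\frac\beta{\alpha+\beta+z\eta}-\frac{z\beta}{\alpha+z\beta+z\eta}=\frac{(1-z)\beta}{\alpha+z\beta+z\eta}\cdot\frac{\alpha+z\eta}{\alpha+\beta+z\eta}\le(e^\theta-1)\beta(1-\beta).$$

The right side equals $(e^\theta-1)\mathrm{Var}_Q(b_1-b_0)$.

Now $Q$ is itself the population target at parameter $\lambda+\theta$ for the empirical measure $\widetilde\mu$ of $Y_0,\dots,Y_m$. Averaging over ordered pairs of distinct indices and using (15),

$$\mathbb E\,\mathrm{Var}_Q(b_1-b_0)=\frac{2(m+1)}m\,\mathbb EV_{\lambda+\theta}(R,\widetilde\mu)\le\frac{2(m+1)}m\,V^*(\lambda+\theta).$$

Substituting $e^\theta-1=A\lambda/m$ completes the proof. □

For $\ell\in(0,1]$, let $\nu_\ell$ be Lebesgue measure on $[0,\ell]$ plus atoms of mass $(1-\ell)/2$ at $0$ and at $\ell$. Write $\mathcal E(\alpha,\beta)=\iint K\,d\alpha\,d\beta$.

**Lemma A.5 (Extremal energy).** We have $\mathcal E(\nu_\ell,\nu_\ell)=2\kappa(\ell)$ and

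$$V^*(\lambda)\le\Big(1+\frac3{2L}\Big)\kappa(L/\lambda).$$

*Proof.* Let $U(s)=\int K(s,t)\,\nu_\ell(dt)$. The mean of $\nu_\ell$ is $\ell/2$, so away from the atoms

$$U'(s)=2\nu_\ell([0,s])-1-2(s-\ell/2).$$

This equals zero on $(0,\ell)$ and $1+\ell-2s$ on $(\ell,1)$. Also $U(0)=\ell^2/2-\ell^3/3+\ell(1-\ell)^2/2=2\kappa(\ell)$. Thus

$$U(s)=2\kappa(\ell)+(s-\ell)_+(1-s),$$

which proves the first claim.

For probability measures $\alpha,\beta$ on $[0,1]$, let $G$ be the difference of their distribution functions. Treating the terms $|s-t|$ and $(s-t)^2$ separately gives

$$2\mathcal E(\alpha,\beta)-\mathcal E(\alpha,\alpha)-\mathcal E(\beta,\beta)=2\int_0^1G^2-2\Big(\int_0^1G\Big)^2\ge0.$$

Take $\alpha$ to be the law of $u$ under $p^*_\lambda$, and $\beta=\nu_\ell$ with $\ell=\min\{1,L/\lambda\}$. By (15),

$$V_\lambda\le\kappa(\ell)+\mathbb E_{p^*_\lambda}\big[(u-\ell)_+(1-u)\big].$$

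The last term vanishes if $\ell=1$. Otherwise (9) bounds it by $\ell(1-\ell)/(eL)$. The result follows from $\ell(1-\ell)\le4\kappa(\ell)$ and $4/e<3/2$. □

**Proof of Theorem 3.** Lemmas A.4 and A.5 and the monotonicity of $\kappa$ give (6). In particular, $T=\mathrm{TV}(\widehat p_\lambda,p^*_\lambda)$ has mean at most $\sqrt B/2$. Put $y=\log(1/\delta)$. We prove two deviation bounds.

*First bound.* Replacing one draw perturbs the log weights by a function of the form $\pm\theta\mathbb 1_S$. This shifts the log odds of $S$ by $\pm\theta$ and preserves the conditional laws on $S$ and $S^c$. It therefore changes the target by at most $\theta/4$ in TV. By (F3), with probability at least $1-\delta$,

$$T\le\mathbb ET+\lambda\sqrt{\frac y{32m}}. \tag{16}$$

*Second bound.* Let $\widehat p^{(i)}\propto\widehat p_\lambda e^{-\theta b_{Y_i}}$ and $T_i=\mathrm{TV}(\widehat p^{(i)},p^*_\lambda)$. These do not depend on $Y_i$. With $S_i=\mathbb E_{\widehat p_\lambda}b_{Y_i}$ and $\gamma=e^\theta-1$,

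$$|T-T_i|\le\mathrm{TV}(\widehat p_\lambda,\widehat p^{(i)})=\frac{(1-e^{-\theta})S_i(1-S_i)}{1-S_i+e^{-\theta}S_i}\le\gamma S_i(1-S_i)\le\frac\gamma4.$$

Condition on the reference, and let $X,X'$ be iid from $\widehat p_\lambda$. The differences $b_{Y_i}(X)-b_{Y_i}(X')$ all have the same sign, so

$$\frac1m\sum_iS_i(1-S_i)=\frac12\mathbb E|\widehat u(X)-\widehat u(X')|=\int_0^\infty\widehat p_\lambda(\widehat u>s)\,\widehat p_\lambda(\widehat u\le s)\,ds\le\frac L{4\lambda}+\frac1{e\lambda}.$$

The last step splits the integral at $L/\lambda$ and applies (9) to the empirical measure. Hence, for every sample,

$$\sum_i(T-T_i)^2\le\frac{\gamma^2}4\sum_iS_i(1-S_i)\le v:=\frac{A^2\lambda(L+3/2)}{16m}.$$

Put $c=\gamma/12$ and $\Psi(s)=\log\mathbb Ee^{s(T-\mathbb ET)}$. Since $\phi(x)\le x^2/(2(1-|x|/3))$ for $|x|<3$, (F4) gives

$$\big(\Psi(s)/s\big)'\le\frac v{2(1-cs)},\qquad0<s<1/c.$$

As $\Psi(s)/s\to0$ at zero, integration yields $\Psi(s)\le vs^2/(2(1-cs))$. By (F2), with probability at least $1-\delta$,

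$$T\le\mathbb ET+A\sqrt{\frac{\lambda(L+3/2)y}{8m}}+\frac{A\lambda y}{12m}. \tag{17}$$

Use (16) if $\lambda/4\le L+3/2$, and (17) otherwise. This choice is deterministic and $A\ge1$, so (7) follows. □

### A.5 THE MINIMAX CONSTANT

**Lemma A.6 (Attaining the energy).** As $N\to\infty$, $V^*(\lambda)\ge(1-O(\log L/L))\,\kappa(L/\lambda)$ uniformly in $\lambda>0$.

*Proof.* Put $k=\lceil L\rceil$ and $\ell=\min\{1,(L-2\log L)/\lambda\}$, and take $N$ large enough that $k+1\le N/2$. Round $\nu_\ell$ down to the grid $u_i=i\ell/k$, $0\le i\le k$, and call the resulting masses $w_i$. Define $M$ by

$$M\sum_iw_ie^{\lambda u_i}=N-k-1.$$

Then $M\ge Ne^{-\lambda\ell}/2\ge L^2/2$. Choose integers $n_i\ge\lfloor Mw_ie^{\lambda u_i}\rfloor+1$ with sum $N$. This is possible because these lower bounds sum to at most $N$.

Form score groups of sizes $n_0,\dots,n_k$, from best to worst. Give the best group reference mass $1-\ell$, and each other group mass $\ell/k$. Group $i$ then has depth $u_i$ and total weight $n_ie^{-\lambda u_i}=Mw_i+e_i$, where $e_i\ge0$ and $\sum_ie_i\le k+1$. The law of $u$ under $p^*_\lambda$ is thus within TV distance $(k+1)/M=O(1/L)$ of $(w_i)$.

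On $[0,\ell]^2$, the kernel $K$ lies in $[0,\ell]$ and is 1-Lipschitz in each variable. By (15) and Lemma A.5, $V_\lambda\ge\kappa(\ell)-O(\ell/L)$. Concavity of $\kappa$ gives both $\kappa(\ell)\ge\ell/12$ and $\kappa(\ell)\ge(1-2\log L/L)\kappa(L/\lambda)$, which proves the claim. □

**Proof of Theorem 4.** Lemma A.4 and the continuity of $V^*$ give

$$\limsup_m m\,\mathcal M_m\le\limsup_m m\sup_{R,\mu}\mathbb EJ(\widehat p_\lambda,p^*_\lambda)\le\lambda^2V^*(\lambda).$$

For the converse we use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Suppose a model is differentiable in quadratic mean at a point, with nonsingular Fisher information $\mathcal I$, and a vector parameter $\psi$ is differentiable there. Then every sequence of estimators satisfies

$$\liminf_m\ \sup\ m\,\mathbb E\|\widehat\psi_m-\psi\|_2^2\ge\mathrm{tr}(\dot\psi\,\mathcal I^{-1}\dot\psi^\top),$$

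where the supremum is over the model and the right side is evaluated at that point.

Fix $R$ and a strictly positive $\mu$. The categorical model satisfies these conditions at $\mu$, and its inverse information is the multinomial covariance. Take $\psi(\mu)=2\sqrt{p^*_\lambda}\in\mathbb R^N$. Then

$$\frac{\partial\psi_x}{\partial\mu(y)}=\lambda\sqrt{p^*_\lambda(x)}\,\big(b_y(x)-\mathbb E_{p^*_\lambda}b_y\big).$$

By the last form in (15), the trace equals $\lambda^2V_\lambda(R,\mu)$.

Applying (10) to square roots gives $J(q,p)\ge\|2\sqrt q-2\sqrt p\|_2^2$. Hence $\liminf_mm\,\mathcal M_m\ge\lambda^2V_\lambda(R,\mu)$. Positive measures are dense in the simplex, so both limits in the theorem equal $\lambda^2V^*(\lambda)$. Lemmas A.5 and A.6 give the stated value. □

### A.6 LOWER BOUNDS ON THE REFERENCE SIZE

**Proof of Theorem 5.** In each part we construct two instances on which no single output is $\varepsilon$-accurate for both. An $(\varepsilon,\delta)$-accurate procedure then gives a test with both errors at most $\delta$. If $P_0$ and $P_1$ are the laws of one observation, (F5) yields

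$$m\,\chi^2(P_1\|P_0)\ge\log\frac1{4\delta}. \tag{18}$$

*(a)* Put $x=N/(1+e^{h/4})$, so that $1/2\le x<N/2$. Give $n=\lceil x\rceil$ objects score one and the rest score zero. Then $x\le n\le2x$ and $(N-x)/2\le N-n\le N-x$.

Let $P_0$ and $P_1$ be uniform within each group. Give the lower group mass $w=h/(4\lambda)\le1/4$ under $P_0$, and mass $w-13\varepsilon/\lambda\ge0$ under $P_1$.

Under $P_0$, the target odds of the upper group are $ne^{h/4}/(N-n)\in[1,4]$. Under $P_1$, the log odds are smaller by $13\varepsilon\le1/4$. The logistic function has derivative at least $4/25$ on $[-\log4,\log4]$, so the targets differ in TV by at least $52\varepsilon/25>2\varepsilon$. Finally,

$$\chi^2(P_1\|P_0)=\frac{(13\varepsilon/\lambda)^2}{w(1-w)}\le\frac{902\,\varepsilon^2}{\lambda h},$$

and (18) gives the claim.

*(b)* Put $n=\lceil ke^{-s}\rceil$, $j=\lceil65\varepsilon N/\lambda\rceil$ and $\Delta=\lambda j/N$. The hypotheses give

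$$ke^{-s}\le n\le2ke^{-s}\le k,\qquad65\varepsilon\le\Delta\le66\varepsilon\le\tfrac12,\qquad j=k\Delta/s\le k/2.$$

In instance 0, the three best score groups have sizes $n,k,k$. In instance 1, they have sizes $n,k-j,k+j$. All remaining objects have distinct lower scores, and both instances use the same score values.

Scale the population weights so that each object in the second group has weight one. An object in the first group then has weight $e^s$ in instance 0 and $e^{s-\Delta}$ in instance 1. In both instances, the first group has total weight in $[k/2,2k]$ and the second has total weight in $[k/2,k]$.

The $i$-th object below these two groups has weight at most $e^{-\lambda i/N}$. The remaining weight is thus at most $N/\lambda=k/s\le k$. Each of the first two groups therefore has target mass at least $1/8$.

An output within TV distance $\varepsilon$ has relative error at most $8\varepsilon\le1/2$ on each of these two masses. Its log error on each is then at most $16\varepsilon$. So the log ratio of $f$ at the two best scores must be within $32\varepsilon$ of $s$ in instance 0, and within $32\varepsilon$ of $s-\Delta$ in instance 1. Since $\Delta>64\varepsilon$, no $f$ satisfies both conditions.

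The laws of one reference score satisfy

$$\chi^2(P_1\|P_0)=\frac{2j^2}{kN}=\frac{2\Delta^2}{\lambda s}\le\frac{8712\,\varepsilon^2}{\lambda s},$$

and (18) completes the proof. □
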